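\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{Var}

\title{Pseudo-True Parameters for Bagged Posteriors\\ in Arbitrary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regular models, credible intervals from bagged posteriors are known to overlap across independent data sets as often as valid confidence intervals must. We study how far this extends to arbitrary models and to convex credible sets for a $d$-dimensional quantity, given $N$ i.i.d.\ observations and bootstrap size $M$. We prove that if $M\le 2N$, $\eta\le1/2$ and $N\ge Cd\log(d/\eta)$, then some nonrandom point has halfspace depth at least $a$ in the bagged posterior with probability at least $1-\eta$, where $\log(1/a)$ is of order $\log(d+1)+(M/N)\,d\log(d/\eta)$. Nothing is assumed about the model, the prior or the data distribution, and for $\eta\le1/8$ the order is optimal. Consequently, for fixed $\gamma\in(0,1]$, $\alpha\le(20d)^{-1-\gamma}$ and $N\ge Cd\log(d/\alpha)$, the critical bootstrap size for all convex $1-\alpha$ credible sets to be simultaneously valid for some pseudo-true parameter, in every model, is of order $N/d$. For fixed $\alpha\le1/4$ and large $N$, the overlap criterion has the same critical order. With $M=N$ it can fail completely for 95\% sets in dimension five. Coverage can be much harder to obtain than overlap: we construct convex credible sets that cover no point with probability $1/2$ unless $(N/M)\log(4/\alpha)$ is exponentially large in $\alpha d$. The main proof adapts Gromov's localization method to resampling.
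\end{abstract}

\noindent\textbf{Keywords:} Bagging; Bootstrap; Halfspace depth; Model misspecification; Overlap probability; Waist inequality.

\section{Introduction}\label{sec:intro}

When a model is wrong, it is unclear what its credible sets should cover. \citet{HM} sidestep this difficulty with a necessary condition. If a procedure covers some target with probability $1-\alpha$, then the sets it produces on two independent data sets intersect with probability at least $(1-\alpha)^2$. They show that ordinary posteriors can fall arbitrarily short of this \emph{overlap criterion}, and they recommend the bagged posterior, or BayesBag \citep{Buhlmann}, as a remedy. For data $x=(x_1,\dots,x_N)$ and bootstrap size $M$, this is
\begin{equation}\label{eq:bag}
\Pi^*_x=\frac1{N^M}\sum_{I\in[N]^M}\Pi(\,\cdot\mid x_{I_1},\dots,x_{I_M}),
\end{equation}
where $\Pi$ is the ordinary posterior and $[N]=\{1,\dots,N\}$. Their overlap guarantees for BayesBag concern intervals for a single linear functional, in Gaussian location models and in regular models of fixed dimension. In the latter the criterion holds asymptotically when $0<\lim M/N\le2$, and they suggest $M=N$ as a default.

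Both the criterion and the method make sense in any model, and for joint credible sets as well as intervals. This raises two questions. For which $M$ does the criterion hold in every model? And when is there actually a target that the credible sets cover? We address both for convex credible sets in $\R^d$, assuming i.i.d.\ data and $N\ge Cd\log(d/\alpha)$.

For the first question, the answer at a fixed level $\alpha\le1/4$ is $M$ of order $N/d$. A small multiple of $N/d$ suffices, whereas $M\ge2N\log(1/\alpha)/d$ allows overlap probabilities arbitrarily close to zero. For the second, the answer changes abruptly near $\alpha=1/d$. Fix $\gamma\in(0,1)$. If $\alpha\le(20d)^{-1-\gamma}$, then a small multiple of $N/d$ ensures that one nonrandom point lies in all convex credible sets at once with probability at least $1-\alpha$, and $M\ge16N/d$ does not. If $\alpha\ge d^{-1+\gamma}$ and $d$ is large, then guaranteeing coverage $1/2$ for even a single rule requires $N/M$ to be exponential in $d^\gamma$. So at conventional levels in high dimension, BayesBag can satisfy the overlap criterion while covering no point with appreciable probability.

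Our main result, Theorem~\ref{thm:main}, lies behind the coverage guarantee. It shows that every bagged posterior with $M\le2N$ has a nonrandom point that is deep with probability $1-\eta$, provided $N\ge Cd\log(d/\eta)$. Theorem~\ref{thm:lower} shows that for $\eta\le1/8$ the logarithm of the guaranteed depth has the right order, jointly in $N$, $M$, $d$ and $\eta$.

Later calibration results for bagged variational and martingale posteriors \citep{Fan,Wang} are asymptotic and require regularity. The assumption-free results on bagging that we know of concern the deletion of one observation \citep{Soloff}, or rely on Hoeffding-type concentration \citep{Sun}, which treats the data as about $N/M$ independent draws. Combined with the usual bounds for halfspaces, such concentration yields a deep point only once $N/M$ is at least of order $d^2$, and yields nothing when $M$ is comparable to $N$. We use instead the convex partitions of \citet{Gromov}, in the form given by \citet{Klartag}.

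Section~\ref{sec:motivation} reduces coverage to a question about depth. Section~\ref{sec:overlap} treats overlap and Section~\ref{sec:coverage} treats coverage. Section~\ref{sec:discussion} discusses related work and limitations. Appendix~\ref{app:loc} contains a localization lemma, and Appendix~\ref{app:proofs} the remaining proofs.

\section{Motivation}\label{sec:motivation}

\subsection{From overlap to coverage}

Let $\Pi(\cdot\mid z)$ be the posterior distribution, given $z\in\mathbb X^M$, of a quantity in $\R^d$. The full parameter may have any dimension. In our positive results a \emph{model} is any Markov kernel from $\mathbb X^M$ to $\R^d$, so approximate posteriors and point estimators are included. In our counterexamples it is an exact posterior, with an i.i.d.\ likelihood and a proper prior. Unless stated otherwise, $X$ and $Y$ are independent data sets, each consisting of $N$ i.i.d.\ draws from a distribution $P_\circ$.

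A \emph{convex $1-\alpha$ credible set} given $x$ is a convex Borel set $A$ with $\Pi^*_x(A)\ge1-\alpha$. A \emph{convex $1-\alpha$ rule} chooses one such set $A_x$ for each $x$.

\begin{definition}
The bagged posterior is \emph{simultaneously valid at level $\alpha$} if there is a nonrandom $\theta_\circ\in\R^d$ such that, on an event of probability at least $1-\alpha$, every convex $1-\alpha$ credible set given $X$ contains $\theta_\circ$.
\end{definition}

We call $\theta_\circ$ a pseudo-true parameter. Like the overlap criterion, this definition does not prescribe the target, which need not minimize Kullback--Leibler divergence. Simultaneous validity implies the overlap criterion for every convex rule, since $A_X$ and $A_Y$ both contain $\theta_\circ$ with probability at least $(1-\alpha)^2$.

\subsection{Convex credible sets and halfspace depth}

The halfspace depth \citep{Tukey} of a point $\theta$ in a finite measure $\mu$ on $\R^d$ is
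\[
\dep(\theta;\mu)=\inf\{\mu(H):H\text{ is a closed halfspace containing }\theta\}.
\]
The centerpoint theorem \citep{Rado} states that some point has depth at least $\mu(\R^d)/(d+1)$.

\begin{proposition}\label{prop:depth}
If $\dep(\theta;\Pi^*_x)>\alpha$, then every convex $1-\alpha$ credible set given $x$ contains $\theta$.
\end{proposition}

Conversely, if a closed halfspace containing $\theta$ has mass at most $\alpha$, then its complement is a convex credible set that excludes $\theta$. What we need is therefore a version of the centerpoint theorem in which the point is chosen before the data are seen.

\subsection{Why a deep point should exist}\label{sec:idea}

The following analogy guides the proof but is not part of it. Suppose the data were a standard Gaussian vector $g\in\R^n$, and resampling meant adding Gaussian noise. Let $f(g)$ be a continuously chosen centerpoint of the bagged posterior. By the waist theorem of \citet{Gromov}, there is a value $\theta_\circ$ such that a typical $g$ is within distance about $\sqrt d$ of some $y$ with $f(y)=\theta_\circ$. The resampling distributions at $g$ and $y$ are then comparable, at a cost that does not involve $n$, so $\theta_\circ$ is also deep at $g$.

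The actual bootstrap differs in two ways. First, a resample can omit an observation but cannot introduce a new one. So $y$ must correspond to a thinning of the data, and we pay a logarithmic factor to arrange this. Theorem~\ref{thm:lower} shows that this factor is unavoidable. Second, an observation can take arbitrarily many values, and the bound must not depend on how many. We select each observation by a random path in a binary tree and localize the lowest levels of the tree first. A path is then unlikely to visit the few nodes of a low level that localization leaves undetermined, and the costs of the levels are summable.

\section{Overlap probability of convex credible sets}\label{sec:overlap}

\subsection{Arbitrary models with a small bootstrap size}

\begin{theorem}\label{thm:overlap}
There is a universal constant $C$ such that the following holds for every model and every $P_\circ$. If $0<\alpha\le1/4$, $N\ge Cd\log(d/\alpha)$ and $M\le N/(Cd)$, then on an event of probability at least $(1-\alpha)^2$, every convex $1-\alpha$ credible set given $X$ intersects every convex $1-\alpha$ credible set given $Y$.
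\end{theorem}

For $\alpha>(20d)^{-2}$ this follows from the blocking argument of \citet{Hoeffding} and standard empirical process bounds. For smaller $\alpha$ we use the results of Section~\ref{sec:coverage}.

\subsection{Uniform model with an unknown endpoint}\label{sec:endpoint}

The factor $1/d$ is necessary. To show this we use a discrete version of a classical example of bootstrap failure \citep{BF}. Model the observations as i.i.d.\ uniform on $\{1,\dots,t\}$, and give $t\in[n]$ prior probability proportional to $\zeta^t$, where $0<\zeta<1$. We call this the \emph{endpoint model}.

\begin{theorem}\label{thm:disjoint}
Suppose $0<\alpha<1$, $d\le2N$ and $\lceil d/2\rceil M\ge N\log(1/\alpha)$. In the endpoint model, let the quantity of interest be the first $d$ moments of the uniform distribution on $\{1,\dots,t\}$, and let $P_\circ$ be uniform on $[n]$. For sufficiently small $\zeta$ there is a convex $1-\alpha$ rule with
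\[
\PP(A_X\cap A_Y\ne\varnothing)\le N^2/n.
\]
\end{theorem}

Since $n$ is arbitrary, the overlap probability can be as small as we like. The rule reports the convex hull of the atoms corresponding to the $\lceil d/2\rceil$ largest observations. Because $\log20<3$, the theorem applies to 95\% credible sets with the default $M=N$ already when $d=5$ and $N\ge3$.

\section{Coverage of a pseudo-true parameter}\label{sec:coverage}

\subsection{A centerpoint theorem for the bagged posterior}

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$, and for each $\gamma\in(0,1]$ a constant $C(\gamma)$, with the following property. Let $X_1,\dots,X_N$ be independent, not necessarily identically distributed. Suppose $0<\eta\le1/2$, $N\ge C_0d\log(d/\eta)$ and $1\le M\le2N$. Then for every model there is a nonrandom $\theta_\circ\in\R^d$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:main}
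\dep(\theta_\circ;\Pi^*_X)\ge\frac1{2(10d)^{1+\gamma}}\exp\Big\{-C(\gamma)\,\frac MN\,d\log\frac d\eta\Big\}.
\end{equation}
\end{theorem}

With $M=N$, the bound depends on neither the sample size nor the model. Thus the default bagged posterior attains any desired coverage once the credible level is raised by an amount determined by $d$ and $\eta$ alone. The ordinary posterior has no such property, because at every fixed level its overlap probability can be arbitrarily small \citep{HM}. The point $\theta_\circ$ also inherits any accuracy that the bagged posterior has. If $a$ denotes the right side of \eqref{eq:main}, then $\theta_\circ$ lies in every fixed convex set that receives mass greater than $1-a$ with probability greater than $\eta$.

The next result shows that the exponent is of the right order. Its model has $d$ independent Bernoulli coordinates, whose success probabilities have the uniform prior on $\{0,1/2\}^d$.

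\begin{theorem}\label{thm:lower}
Suppose $0<\eta\le1/8$, $N\ge d\log(d/\eta)$ and $M\ge1$. For this Bernoulli model there is a $P_\circ$ such that for every $\theta\in\R^d$, with probability greater than $\eta$, some closed halfspace $H\ni\theta$ satisfies
\[
\Pi^*_X(H)\le\exp\Big\{-\frac1{16}\,\frac MN\,d\log\frac d\eta\Big\}.
\]
\end{theorem}

A polynomial factor in $d$ is needed too. If the likelihood is constant and the prior is uniform on the vertices of a simplex, then no point has depth above $1/(d+1)$. Let $a_*$ be the supremum of the depths that can be guaranteed with probability $1-\eta$ at a nonrandom point, for all models and all $P_\circ$. For $\eta\le1/8$, $M\le2N$ and $N\ge C_0d\log(d/\eta)$, we have therefore shown that
\begin{equation}\label{eq:sharp}
\log\frac1{a_*}\asymp\log(d+1)+\frac MN\,d\log\frac d\eta,
\end{equation}
with universal constants.

For comparison, consider the normal limit that \citet{HM} obtain in regular models when $M/N\to c$. There the Kullback--Leibler optimal parameter has depth at least $\Phi\{-(c\chi^2_d)^{1/2}\}$, which corresponds to an exponent of order $1+c\{d+\log(1/\eta)\}$. Dropping all regularity turns the sum of $d$ and $\log(1/\eta)$ into a product, and otherwise costs only logarithms of $d$.

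\subsection{Levels below $1/d$}

\begin{corollary}\label{cor:valid}
Fix $\gamma\in(0,1]$. There is a constant $C'(\gamma)$ such that the following holds whenever $0<\alpha\le(20d)^{-1-\gamma}$ and $N\ge C_0d\log(d/\alpha)$.
\begin{enumerate}
\item If $M\le N/\{C'(\gamma)d\}$, then the bagged posterior is simultaneously valid at level $\alpha$ for every model and every $P_\circ$.
\item If $M\ge16N/d$, then it fails to be so for some model and some $P_\circ$.
\end{enumerate}
\end{corollary}

Neither threshold depends on $\alpha$. One bootstrap size therefore serves for all these levels, although $\theta_\circ$ may change with the level.

\subsection{Levels above $1/d$}

When $\alpha\ge1/(d+1)$, the simplex example rules out simultaneous validity. One might still expect each particular rule to cover some point, especially when Theorem~\ref{thm:overlap} says that the rule is reproducible. This is false.

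\begin{theorem}\label{thm:gap}
Suppose $0<\alpha<1$ and $s=\lfloor\alpha d/2\rfloor\ge1$. For any $N,M\ge1$, put $L=\min\{N,\lceil(N/M)\log(4/\alpha)\rceil\}$. There are a model, a distribution $P_\circ$ and a convex $1-\alpha$ rule such that
\[
\sup_{\theta\in\R^d}\PP(\theta\in A_X)\le\frac{2+\log(Ls)}{s}.
\]
\end{theorem}

A universal guarantee of coverage $1/2$ thus requires $L\ge e^{s/2-2}/s$. If $\alpha$ is fixed, $d\to\infty$ and $\log N=o(d)$, then no choice of $M$ provides one. To compare with overlap, take $\alpha=0.05$, $N\ge Cd\log(20d)$ and $M=\lfloor N/(Cd)\rfloor$, with $C$ as in Theorem~\ref{thm:overlap}. The rule of Theorem~\ref{thm:gap} then satisfies the overlap criterion, yet covers every point with probability $O(d^{-1}\log d)$.

\section{Discussion}\label{sec:discussion}

\subsection{Resampling under weak assumptions}

Confidence regions based on the halfspace depth of a bootstrap distribution were studied by \citet{Yeh}, with asymptotic justification. The subsample method of \citet{Hartigan} and the HulC of \citet{HulC} cover a specified target, under assumptions on symmetry or median bias. Theorem~\ref{thm:main} needs no such assumptions, and in exchange does not identify the target. \citet{Sun} prove assumption-free reproducibility bounds for bagged feature selection, one feature at a time, which are informative when the resampled fraction is small. The general principle that resampling cannot separate two sets of substantial probability also underlies reverse hypercontractivity \citep{MOS}. Our problem has the added difficulty that the separating halfspace may depend on the data.

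\subsection{Convex geometry}

The partition theorem in Appendix~\ref{app:loc}, and the idea of applying it to continuously chosen centers of the cells, are due to \citet{Gromov}; see also \citet{Klartag} and \citet{AK}. What we add is the soft-thresholded center, which makes the comparison one-sided, and the tree construction described in Section~\ref{sec:idea}.

Even the case $M=1$, $\Pi(\cdot\mid z)=\delta_z$ of Theorem~\ref{thm:main} has geometric content. It says that for every distribution on $\R^d$, some point lies in the convex hull of $\lceil C_0d\log(d/\eta)\rceil$ samples with probability at least $1-\eta$. The depth bounds of \citet{HLO}, applied at a centerpoint, give probability $1/2$ with order $d^2$ samples. Theorem~\ref{thm:gap} is similar in spirit to the lower bound of \citet{Matousek} for weak $\varepsilon$-nets in high dimension.

\subsection{Limitations}

The constants in Theorem~\ref{thm:main} are large, so our results identify scaling laws and do not give a numerical recommendation for $M$. The point $\theta_\circ$ is obtained nonconstructively and may depend on $N$, $M$ and $\eta$. We treat only convex sets and the exact average \eqref{eq:bag}. The counterexamples are worst cases, with data distributions that depend on $N$, and they do not conflict with the theory for regular models.

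Two questions remain open. When $\alpha$ is not held fixed, our bounds on the critical size for overlap differ by a factor of order $\log(1/\alpha)$. We also prove no coverage guarantee to match Theorem~\ref{thm:gap}.

\appendix

\section{A localization lemma}\label{app:loc}

For $u$ in the unit sphere $S^n\subset\R^{n+1}$, let $H(u)=\{z\in\R^n:u_{n+1}+\sum_{i\le n}u_iz_i\ge0\}$. A $k$-dimensional subsphere is the intersection of $S^n$ with a linear subspace of dimension $k+1$. Given subspheres $S_1,\dots,S_T$, a \emph{cell} is a set $H(u^1)\cap\dots\cap H(u^T)$ with $u^t\in S_t$. We use three published facts.

\begin{enumerate}
\item[(F1)] \citep[Theorem 3.1 and its proof]{Klartag}. Let $1\le k\le n$, let $S_1,\dots,S_T$ be $k$-dimensional subspheres, and let $\mathcal I$ map cells to $\R^k$, continuously in $(u^1,\dots,u^T)$. Then $\R^n$ can be partitioned, up to null sets, into $2^T$ cells with the same value of $\mathcal I$. The partition is made in $T$ rounds. In round $t$, each current piece is split by $H(u)$ and $H(-u)$ for some $u\in S_t$ that may depend on the piece.
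\item[(F2)] \citep[Proposition 3.2]{Klartag}. Let $k\le n-1$, let $\kappa>0$, and let $B\subset\R^n$ be a ball centered at the origin. There are $k$-dimensional subspheres $S_1,\dots,S_T$ such that, for every cell $K$ whose interior meets $B$, the set $K\cap B$ lies within distance $\kappa$ of a $k$-dimensional affine subspace.
\item[(F3)] If $g$ is a standard Gaussian vector conditioned on a convex set of positive measure, then $\E\exp\{b^\top(g-\E g)\}\le\exp(\|b\|^2/2)$ for all $b$. Indeed, every exponential tilt of its law has covariance at most the identity, by the variance inequality of \citet{BL}.
\end{enumerate}

\begin{lemma}\label{lem:loc}
Let $V$ be the disjoint union of finite sets $V_1,\dots,V_J$, each with at least $d+2$ elements. Let $(g_\nu)_{\nu\in V}$ be i.i.d.\ standard normal variables conditioned on $[-1,1]$, and let $\mathcal F_j$ be generated by the coordinates in $V_j\cup\dots\cup V_J$. Suppose $f:[-1,1]^V\to\R^d$ is continuous and $0<p\le e^{-2}$. Put $\Lambda_p=9d\log(1/p)$.

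There are a point $\theta\in\R^d$ and random variables $m_\nu\in[-1,1]$ and $\tau_\nu\ge0$ such that, writing
\[
y_\nu=\sgn(m_\nu)(|m_\nu|-\tau_\nu)_+,\qquad e_\nu=(|g_\nu-m_\nu|-\tau_\nu)_+,
\]
we have $f(y)=\theta$ almost surely, and for every $j$:
\begin{enumerate}
\item[(a)] $m_\nu$ and $\tau_\nu$ are $\mathcal F_j$-measurable for $\nu\in V_j$;
\item[(b)] $\sum_{\nu\in V_j}\tau_\nu^2\le\Lambda_p$;
\item[(c)] $\sum_{\nu\in V_j}\E e_\nu^2\le p\Lambda_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the law of $g$. For a convex set $K$ with $\Gamma(K)>0$, put $m_\nu(K)=\E(g_\nu\mid g\in K)$, and let $\tau_\nu(K)$ be the solution $t\in(0,2)$ of
\begin{equation}\label{eq:tau}
\E\big\{(|g_\nu-m_\nu(K)|-t)_+^2\mid g\in K\big\}=pt^2 .
\end{equation}
The left side minus the right side is continuous and strictly decreasing in $t\ge0$, positive at $0$ and negative at $2$. So the solution is unique, and it depends continuously on the conditional law in total variation. Define $y(K)$ from $m(K)$ and $\tau(K)$ as in the statement, and set
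\[
\mathcal I(K)=\Gamma(K)\,\big(1,f(y(K))\big)\in\R^{d+1},
\]
with $\mathcal I(K)=0$ if $\Gamma(K)=0$. When the parameters of a cell converge, its indicator converges almost everywhere. Since $f$ is bounded and continuous, $\mathcal I$ is continuous.

For each $j$, apply (F2) in $\R^{V_j}$ with $k=d+1$, $\kappa_j=(8|V_j|)^{-1/2}$ and a ball containing $[-1,1]^{V_j}$. Regard the resulting halfspaces as halfspaces of $\R^V$ that involve only the coordinates in $V_j$. List the subspheres for $V_J$ first, then those for $V_{J-1}$, and so on, and apply (F1). The cells of the partition have equal, hence positive, probability, and $f(y(K))$ takes a common value $\theta$ on them. Let $m$ and $\tau$ be the values of $m(K)$ and $\tau(K)$ at the cell containing $g$.

That cell is a product $K_1\times\dots\times K_J$, and by the order of the rounds, $K_j$ is $\mathcal F_j$-measurable. Since $\Gamma$ is a product measure, $m_\nu$ and $\tau_\nu$ depend only on $K_j$ for $\nu\in V_j$. This proves (a).

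For (b), condition on the cell and write $h=(g_\nu-m_\nu)_{\nu\in V_j}$. By (F2) there is an orthogonal projection $P$ of rank $d+1$ with $\|h-Ph\|\le2\kappa_j$. Let $\lambda_\nu=P_{\nu\nu}$, so that $\sum_\nu\lambda_\nu=d+1$. If $\lambda_\nu>0$, then (F3) gives $\PP(|(Ph)_\nu|>t)\le2e^{-t^2/(2\lambda_\nu)}$ for $t\ge0$, and therefore
\[
\E(|(Ph)_\nu|-t)_+^2\le\int_0^\infty4z\,e^{-(t^2+z^2)/(2\lambda_\nu)}\,dz=4\lambda_\nu e^{-t^2/(2\lambda_\nu)}.
\]
At $t_\nu=\{2\lambda_\nu\log(1/p)\}^{1/2}$ the bound is $4\lambda_\nu p\le pt_\nu^2$. If $\lambda_\nu=0$, then $(Ph)_\nu=0$ and the same bound holds. Comparing with \eqref{eq:tau} gives $\tau_\nu\le t_\nu+2\kappa_j$. Hence
\[
\sum_{\nu\in V_j}\tau_\nu^2\le4(d+1)\log(1/p)+8\kappa_j^2|V_j|\le\Lambda_p .
\]
Finally, \eqref{eq:tau} gives $\E e_\nu^2=p\,\E\tau_\nu^2$, which proves (c).
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:depth}]
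Let $A$ be a convex $1-\alpha$ credible set. By inner regularity, $A$ contains a compact set of mass greater than $1-\dep(\theta;\Pi^*_x)$. Its convex hull $A'$ is compact and contained in $A$. If $\theta\notin A'$, then some closed halfspace contains $\theta$ and misses $A'$. That halfspace has mass less than $\dep(\theta;\Pi^*_x)$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:overlap}]
If $\alpha\le(20d)^{-2}$, apply part 1 of Corollary~\ref{cor:valid} with $\gamma=1$. Its proof, given below, does not use the present theorem. So suppose $\alpha>(20d)^{-2}$. Put $n=\lfloor N/M\rfloor$ and $q=\E\,\Pi^*_X$.

Draw independent uniform sequences $I^1,\dots,I^n\in[N]^M$ and an independent uniform permutation $\sigma$ of $[N]$. Relabel the distinct entries of $I^l$, in order of first appearance, as $\sigma((l-1)M+1),\sigma((l-1)M+2),\dots$. Each relabelled sequence is uniform on $[N]^M$, and different sequences have no entries in common. Draw $\vartheta_l$ from the posterior given the $l$th resample, conditionally independently. Then $\vartheta_1,\dots,\vartheta_n$ are i.i.d.\ from $q$, and their empirical measure $q_n$ satisfies $\E(q_n\mid X)=\Pi^*_X$.

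Let $\|\cdot\|_{\mathcal H}$ be the supremum norm over closed halfspaces, a class of VC dimension $d+1$. Jensen's inequality, the bound $\E\|q_n-q\|_{\mathcal H}\le c_1(d/n)^{1/2}$ with $c_1$ universal, and the bounded differences inequality \citep[see][]{BLM} give, for $t>0$,
\[
\E e^{t\|\Pi^*_X-q\|_{\mathcal H}}\le\E e^{t\|q_n-q\|_{\mathcal H}}\le\exp\{tc_1(d/n)^{1/2}+t^2/(8n)\}.
\]
For large $C$ we have $c_1(d/n)^{1/2}\le1/16$, and so
\[
\PP(\|\Pi^*_X-q\|_{\mathcal H}>1/8)\le e^{-n/128}\le(20d)^{-2}<\alpha .
\]
Thus $\|\Pi^*_X-\Pi^*_Y\|_{\mathcal H}\le1/4$ with probability at least $(1-\alpha)^2$. If there were disjoint convex credible sets given $X$ and given $Y$, they would contain compact convex sets of mass at least $0.7$. A halfspace separating these would show that $\|\Pi^*_X-\Pi^*_Y\|_{\mathcal H}\ge0.4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:disjoint}]
Given a resample $z$, the posterior of $t$ is proportional to $\zeta^tt^{-M}$ on $t\ge\max z$. It therefore gives $\max z$ probability at least $1-\zeta$. Order the data as $x_{(1)}\ge\dots\ge x_{(N)}$. For any quantity of interest $\phi(t)$, it follows that
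\begin{equation}\label{eq:atoms}
\Pi^*_x\ge(1-\zeta)\sum_{r=1}^N\omega_r\,\delta_{\phi(x_{(r)})},\qquad
\omega_r=\Big(1-\frac{r-1}N\Big)^M-\Big(1-\frac rN\Big)^M .
\end{equation}
Let $k=\lceil d/2\rceil$ and $A_x=\conv\{\phi(x_{(1)}),\dots,\phi(x_{(k)})\}$. Since $\sum_{r\le k}\omega_r>1-e^{-kM/N}\ge1-\alpha$, this is a convex $1-\alpha$ rule when $\zeta$ is small.

The $j$th moment $t^{-1}\sum_{i\le t}i^j$ is a polynomial in $t$ of degree exactly $j$. By the Vandermonde determinant, any $d+1$ or fewer of the points $\phi(t)$ are affinely independent. Since $2k\le d+1$, the sets $A_X$ and $A_Y$ are disjoint unless $X$ and $Y$ share a value. That has probability at most $N^2/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Write $\Lambda=d\log(d/\eta)\ge d\log2$, and let $a$ be the right side of \eqref{eq:main}. We take $C_0\ge1$ as large as needed; in particular $N\ge\max\{d+2,1000\}$. Steps 1--6 prove the result when the data are drawn from a finite pool, and Step 7 removes the pool.

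\medskip\noindent\emph{Step 1: selecting the data by paths in trees.}
Fix $J\ge1$ and take $N$ complete binary trees, each with $2^J$ leaves. Let $V_j$ be the set of all nodes at level $j$, so that $|V_j|=N2^{j-1}$, the roots form $V_1$, and the leaves form $V_{J+1}$. Attach a value $Z_\ell\in\mathbb X$ to each leaf $\ell$. This \emph{pool} $Z$ is fixed and arbitrary until Step 7. Put $V=V_1\cup\dots\cup V_J$.

A vector $y\in[-1,1]^V$ determines a path $\nu_1(i,y),\dots,\nu_{J+1}(i,y)$ from the root of tree $i$: at node $\nu$, go right if $y_\nu\ge0$ and left otherwise. Let $\ell_i(y)$ be its leaf, and define
\[
s_j=\frac1{400j^2},\qquad
\psi_i(y)=\min\Big\{1,\ \min_{j\le J}\frac{|y_{\nu_j(i,y)}|}{s_j}\Big\},\qquad
\rho=\min\Big\{0.99,\frac{2M}N\Big\}.
\]
Let $P_y$ be the law of the random set $S$ that contains $\ell_i(y)$ with probability $\rho\psi_i(y)^2$, independently over $i$, and contains no other leaves. Consider a leaf with ancestors $\nu_j$ and turns $\sigma_j\in\{\pm1\}$. Its inclusion probability is $\rho\min\{1,\min_j(\sigma_jy_{\nu_j})_+/s_j\}^2$. Hence $P_y$ is continuous in $y$.

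Let $g$ be as in Lemma~\ref{lem:loc}, and define the data by $X_i=Z_{\ell_i(g)}$. The leaves $\ell(g)=(\ell_i(g))_{i\le N}$ are independent and uniform. Signs and magnitudes of the $g_\nu$ are independent, so the variables $u_i=\psi_i(g)$ are i.i.d.\ and independent of $\ell(g)$. Since $g_\nu$ has density at most $1$,
\begin{equation}\label{eq:full}
\PP(u_i=1)\ge1-2\sum_js_j\ge0.99 .
\end{equation}

\medskip\noindent\emph{Step 2: thinned bagged posteriors.}
Let $R$ be the number of distinct entries in a uniform element of $[N]^M$. For a set $S$ of leaves and $1\le r\le\min\{|S|,M\}$, let $\Pi_{S,r}$ be the average of $\Pi(\cdot\mid Z_{l_1},\dots,Z_{l_M})$ over the sequences in $S^M$ with exactly $r$ distinct entries. Define the subprobability measures
\[
Q_S=\sum_{r\le\min\{|S|,M\}}\PP(R=r)\,\Pi_{S,r},\qquad Q_y=\sum_SP_y(S)\,Q_S .
\]
For the full set $S_X=\{\ell_1(g),\dots,\ell_N(g)\}$ we have $Q_{S_X}=\Pi^*_X$.

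Draw $S$ from $P_g$. Given $\ell(g)$ and $|S|$, the set $S$ is a uniform subset of $S_X$ of that size. Every sequence with $r$ distinct entries lies in the same number of such subsets. So when $|S|\ge r$, the conditional mean of $\Pi_{S,r}$ is $\Pi_{S_X,r}$. Consequently, as measures,
\begin{equation}\label{eq:dom}
\E\{Q_g\mid\ell(g)\}=\sum_r\PP(R=r)\,\PP(|S|\ge r)\,\Pi_{S_X,r}\le\Pi^*_X .
\end{equation}

We also need a lower bound on the total mass:
\begin{equation}\label{eq:mass}
Q_y(\R^d)\ge1/2\quad\text{whenever}\quad\sum_i\psi_i(y)^2\ge0.95N .
\end{equation}
The mass equals $\PP(R\le|S|)$, with $S\sim P_y$ independent of $R$. The size $|S|$ has mean $\mu\ge0.95\rho N$ and variance at most $\mu$. If $\rho=2M/N$, then $\mu\ge1.9M$, so $(\mu-M+1)^2\ge(0.47\mu+1)^2\ge\mu$. Cantelli's inequality gives $\PP(|S|\le M-1)\le1/2$, which suffices because $R\le M$. If $\rho=0.99$, then $\mu\ge0.94N$, while $\E R\le N\{1-(1-1/N)^{2N}\}\le0.87N$. The Efron--Stein inequality gives $\var R\le M/2\le N$. By Chebyshev's inequality, $\PP(R>|S|)\le2N/(0.07N)^2\le1/2$. This proves \eqref{eq:mass}.

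\medskip\noindent\emph{Step 3: choosing the point.}
There is a continuous $f:[-1,1]^V\to\R^d$ with
\begin{equation}\label{eq:center}
\dep(f(y);Q_y)\ge\frac{Q_y(\R^d)}{d+1}-\frac1{20d}\quad\text{for all }y .
\end{equation}
To construct it, cover the cube by finitely many relatively open sets $O_l\ni y^l$ on which $\sup_A|Q_y(A)-Q_{y^l}(A)|\le1/(40d)$. A centerpoint $\theta_l$ of $Q_{y^l}$ has the depth required in \eqref{eq:center} for every $y\in O_l$. Let $f=\sum_l\chi_l\theta_l$, where $(\chi_l)$ is a partition of unity subordinate to the cover. Any halfspace containing $f(y)$ contains some $\theta_l$ with $\chi_l(y)>0$, so \eqref{eq:center} holds.

Apply Lemma~\ref{lem:loc} to $f$ with $p=(\eta/d)^{C_1}$, where the universal constant $C_1\ge3$ is chosen in Step 5. Thus $\Lambda_p=9C_1\Lambda$. From now on $\theta$, $m$, $\tau$, $e$ and $y$ are the objects given by the lemma. The point $\theta$ depends on the pool but not on $g$.

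\medskip\noindent\emph{Step 4: $y$ is nearly a thinning of $g$.}
Put $v_i=\psi_i(y)$. Let $w_i=\min\{u_i,v_i\}$ if $\ell_i(y)=\ell_i(g)$, and $w_i=0$ otherwise. Writing $\nu_j=\nu_j(i,g)$, define
\[
\varepsilon_i=\max_{j\le J}\frac{e_{\nu_j}}{s_j},\qquad
\delta_i=\min\Big\{1,\ \max_{j\le J}\frac{2\tau_{\nu_j}}{s_j}\Big\}.
\]
We claim that
\begin{equation}\label{eq:thin}
0\le v_i-w_i\le\varepsilon_i,\qquad0\le u_i-w_i\le\delta_i+\varepsilon_i .
\end{equation}
At every node, $|g_\nu-m_\nu|\le\tau_\nu+e_\nu$ and $|y_\nu-m_\nu|\le\tau_\nu$. Hence $|g_\nu-y_\nu|\le2\tau_\nu+e_\nu$. Moreover, if $y_\nu\ne0$, then
\[
|y_\nu|=\sgn(y_\nu)m_\nu-\tau_\nu\le\sgn(y_\nu)g_\nu+e_\nu .
\]
If the paths of $y$ and $g$ in tree $i$ agree, these inequalities give $v_i\le u_i+\varepsilon_i$ and $u_i\le v_i+\max_j(2\tau_{\nu_j}/s_j)+\varepsilon_i$. If the paths separate at $\nu_j$, they give $|y_{\nu_j}|\le e_{\nu_j}$ and $|g_{\nu_j}|\le2\tau_{\nu_j}+e_{\nu_j}$, so that $v_i\le\varepsilon_i$ and $u_i\le2\tau_{\nu_j}/s_j+\varepsilon_i$. Since $u_i\le1$, \eqref{eq:thin} follows in both cases.

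\medskip\noindent\emph{Step 5: the errors are small, uniformly in $J$.}
Let $b=\sum_{j\ge1}2^{1-j}s_j^{-2}$, a finite universal constant. A node $\nu\in V_j$ lies on a path of $g$ with probability $2^{1-j}$. This event depends only on levels $1,\dots,j-1$, so by Lemma~\ref{lem:loc}(a) it is independent of $e_\nu$. By part (c),
\begin{equation}\label{eq:eps}
\E\sum_i\varepsilon_i^2\le\sum_{j\le J}2^{1-j}s_j^{-2}\sum_{\nu\in V_j}\E e_\nu^2\le bp\Lambda_p .
\end{equation}

For the $\delta_i$ we need an exponential moment. Set $\Delta_\nu=0$ at the leaves. For $\nu\in V_j$ with $j\le J$, let $\nu^+$ be the child selected by $g_\nu$, and set
\[
\Delta_\nu=\min\{1,\ 4\tau_\nu^2/s_j^2+\Delta_{\nu^+}\}.
\]
Then $\Delta_\nu$ is $\mathcal F_j$-measurable for $\nu\in V_j$. Let $T_{i,j}$ and $T'_{i,j}$ be the averages of $\Delta_\nu$ and of $\Delta_{\nu^+}$ over the level-$j$ nodes of tree $i$. We have $\delta_i^2\le T_{i,1}$ and $T_{i,J+1}=0$. By Lemma~\ref{lem:loc}(b),
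\[
\prod_i(1+T_{i,j})\le\exp\big(4\cdot2^{1-j}s_j^{-2}\Lambda_p\big)\prod_i(1+T'_{i,j}).
\]
Condition on $\mathcal F_{j+1}$, taking $\mathcal F_{J+1}$ to be trivial. Then $T'_{i,j}$ depends only on the signs at level $j$ of tree $i$. So these variables are conditionally independent over $i$, with means $T_{i,j+1}$. Taking expectations and iterating over $j$ gives
\begin{equation}\label{eq:del}
\E\,2^{\sum_i\delta_i^2}\le\E\prod_i(1+\delta_i^2)\le e^{4b\Lambda_p},
\end{equation}
where we used $2^t\le1+t$ on $[0,1]$.

Let $G$ be the event on which
\[
\#\{i:u_i=1\}\ge0.98N,\qquad
\sum_i\varepsilon_i^2\le\frac{10^{-4}}{d^2},\qquad
\sum_i\delta_i^2\le\frac{4b\Lambda_p+\log(6/\eta)}{\log2}.
\]
Each condition fails with probability at most $\eta/6$. For the first, \eqref{eq:full} and Hoeffding's inequality give the bound $\exp(-2\cdot10^{-4}N)$, and $\log(6/\eta)\le4\Lambda\le4N/C_0$. For the second, \eqref{eq:eps}, Markov's inequality and $p\log(1/p)\le p^{1/2}$ give the bound
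\[
9\cdot10^4\,b\,d^3p^{1/2}\le9\cdot10^4\,b\,\eta^3\,2^{3-C_1/2}\qquad(C_1\ge6),
\]
which is at most $\eta/6$ for a large universal $C_1$. For the third, use \eqref{eq:del}. Hence $\PP(G)\ge1-\eta/2$.

On $G$, \eqref{eq:thin} yields a universal $C_2$ such that
\begin{equation}\label{eq:good}
\|v-w\|\le\frac1{100d},\qquad\|u-w\|^2\le C_2\Lambda .
\end{equation}
For large $C_0$ it follows that $\|v\|\ge\|w\|\ge(0.98N)^{1/2}-(C_2\Lambda)^{1/2}\ge(0.95N)^{1/2}$. Since $f(y)=\theta$, \eqref{eq:mass} and \eqref{eq:center} show that on $G$,
\begin{equation}\label{eq:deepy}
\dep(\theta;Q_y)\ge\frac1{4d}-\frac1{20d}=\frac1{5d}.
\end{equation}

\medskip\noindent\emph{Step 6: changing measure from $y$ to $g$.}
Fix $g\in G$ and a closed halfspace $H\ni\theta$, and put $h(S)=Q_S(H)\in[0,1]$. Let $P'$ be the law of the set that contains $\ell_i(g)$ with probability $\rho w_i^2$, independently over $i$. Put $\beta=\rho/(1-\rho)$, so that $\beta\le\min\{99,200M/N\}$.

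First compare $P_y$ with $P'$. In tree $i$, either they use the same leaf or $w_i=0$. So the squared Hellinger distance between their $i$th factors is
\[
\rho(v_i-w_i)^2+\big\{(1-\rho v_i^2)^{1/2}-(1-\rho w_i^2)^{1/2}\big\}^2\le\beta(v_i-w_i)^2 .
\]
Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. By \eqref{eq:good} and \eqref{eq:deepy},
\begin{equation}\label{eq:mid}
\E_{P'}h\ge\frac1{5d}-\frac{\beta^{1/2}}{100d}\ge\frac1{10d}.
\end{equation}

Next compare $P'$ with $P_g$. Since $w_i\le u_i$, the law $P'$ has a density $W=\prod_iW_i$ with respect to $P_g$. Under $P_g$ the factors $W_i$ are independent, lie in $[0,100]$ and have mean one. If $u_i=0$, then $W_i=1$. Otherwise
\[
\var W_i=\frac{\rho^2(u_i^2-w_i^2)^2}{\rho u_i^2(1-\rho u_i^2)}\le4\beta(u_i-w_i)^2 .
\]
Let $r=1+1/\gamma\ge2$. Taylor's theorem gives $\E W_i^r\le1+\frac12r^2100^{r-2}\var W_i$. Hence $\E_{P_g}W^r\le\exp(r^2100^r\beta C_2\Lambda)$ by \eqref{eq:good}. H\"older's inequality, together with $h^{1+\gamma}\le h$, gives
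\[
(\E_{P'}h)^{1+\gamma}\le(\E_{P_g}W^r)^\gamma\,Q_g(H).
\]
Combining this with \eqref{eq:mid}, and setting $C(\gamma)=200\gamma r^2100^rC_2$, we get $Q_g(H)\ge2a$.

By Markov's inequality, $\PP\{G\mid\ell(g)\}\ge1/2$ with probability at least $1-\eta$. When this happens, \eqref{eq:dom} gives $\Pi^*_X(H)\ge a$ for every closed halfspace $H\ni\theta$. Define $D(x)=\{\theta':\dep(\theta';\Pi^*_x)\ge a\}$. We have shown that for every $J$ and every pool $Z$, there is a point $\theta$ with
\begin{equation}\label{eq:pool}
\PP\{\theta\in D(X)\mid Z\}\ge1-\eta .
\end{equation}

\medskip\noindent\emph{Step 7: removing the pool.}
We use a compactness argument in the style of \citet{Wald}. By the separation argument of Proposition~\ref{prop:depth}, $D(x)$ is the intersection of the closed halfspaces with rational coefficients and $\Pi^*_x$-mass greater than $1-a$. Finitely many of these already have bounded intersection. So $D(x)$ is compact, and it misses a closed set $U$ exactly when some finite intersection of these halfspaces does. In particular, $E(U)=\{x:D(x)\cap U\ne\varnothing\}$ is measurable.

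Suppose the theorem fails, so that $\PP\{\theta\in D(X)\}<1-\eta$ for all $\theta$ under the true law of the data. Since $D(X)$ is closed, each $\theta$ is the center of a closed ball $U$ of positive radius with $\PP\{X\in E(U)\}<1-\eta$. Since $D(X)$ is bounded, the same inequality holds for the complement of a large open ball. Thus $\R^d$ is covered by finitely many closed sets $U_1,\dots,U_k$ with
\[
q_l=\PP\{X\in E(U_l)\}<1-\eta .
\]
These sets do not depend on $J$.

Now draw the pool at random, giving the leaves of tree $i$ independent copies of the $i$th observation, independently over trees and of $g$. The data of Step 1 then have the true law. Let $\hat q_l=\PP\{X\in E(U_l)\mid Z\}$, so that $\E\hat q_l=q_l$. By \eqref{eq:pool}, $\max_l\hat q_l\ge1-\eta$ for every $Z$.

Two independent selections of leaves share a leaf with probability at most $N2^{-J}$. When they share none, they produce independent data sets. Hence $\E\hat q_l^2\le q_l^2+N2^{-J}$, and $\hat q_l\to q_l$ in probability as $J\to\infty$. This contradicts $\max_l\hat q_l\ge1-\eta$.
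\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=d\log(d/\eta)$ and $\lambda=\log\{d/(4\eta)\}$. Since $d/\eta\ge8$, we have $\Lambda/3\le d\lambda\le\Lambda\le N$. Let the entries of the $N\times d$ data matrix be i.i.d.\ Bernoulli with mean $1-e^{-\lambda/N}$. If column $k$ of a resample contains a one, then the posterior puts all its mass on $\vartheta_k=1/2$. Otherwise it gives that value probability less than $2^{-M}$. Fix $\theta$ and let $S=\{k:\theta_k>0\}$.

Suppose $|S|\ge d/2$. The columns of the data vanish independently, each with probability $4\eta/d$. So some column $k\in S$ vanishes with probability at least $1-e^{-2\eta}>\eta$. The halfspace $\{\vartheta:\vartheta_k\ge\theta_k\}$ then has bagged posterior mass at most $2^{-M}\le\exp\{-M\Lambda/(16N)\}$.

Suppose instead that $|S|<d/2$. The halfspace $H=\{\vartheta:\sum_{k\notin S}\vartheta_k\le0\}$ contains $\theta$. Let $K$ be the number of observations with a one in some column outside $S$. A resample containing such an observation gives $H$ no mass, so $\Pi^*_X(H)\le e^{-MK/N}$. The variable $K$ is binomial with mean
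\[
\mu\ge N(1-e^{-d\lambda/(2N)})\ge3d\lambda/8\ge\Lambda/8>1/4 .
\]
If $\mu\le2$, then $\PP(K\ge\mu/2)\ge\PP(K\ge1)\ge1-e^{-1/4}>1/8$. If $\mu>2$, then Cantelli's inequality gives $\PP(K\ge\mu/2)\ge\mu/(\mu+4)>1/3$. In both cases $K\ge\Lambda/16$ with probability greater than $\eta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:valid}]
Put $\gamma'=\gamma/5$ and $C'(\gamma)=\max\{1,C(\gamma')/\gamma'\}$. Apply Theorem~\ref{thm:main} with $\gamma'$ and $\eta=\alpha$. Since $\alpha/d\ge\alpha^2$ and $(20d)^{-1}\ge\alpha^{1/(1+\gamma)}$, the guaranteed depth is at least
\[
\tfrac12(10d)^{-1-\gamma'}(\alpha/d)^{\gamma'}>(20d)^{-1-\gamma'}\alpha^{2\gamma'}\ge\alpha^{(1+\gamma')/(1+\gamma)+2\gamma'}\ge\alpha .
\]
The last step uses $\gamma'(3+2\gamma)\le\gamma$. Part 1 now follows from Proposition~\ref{prop:depth}.

For part 2, apply Theorem~\ref{thm:lower} with $\eta=\alpha$. For each $\theta$, with probability greater than $\alpha$, some closed halfspace containing $\theta$ has mass at most $\alpha/d$. Its complement is a convex $1-\alpha$ credible set that excludes $\theta$.
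\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gap}]
Let $\Xi$ be the set of vectors in $\{0,1\}^d$ with exactly $s$ ones. Let $P_\circ$ be uniform on $\mathbb X=[N^2s]\times\Xi\times[d]$. Order $\mathbb X$ lexicographically, and use the endpoint model of Section~\ref{sec:endpoint} on this ordered set, with $\zeta=\alpha/4$. The quantity of interest is the $\Xi$-component of the endpoint.

Let $\xi^r$ be the $\Xi$-component of the $r$th largest observation. With $\omega_r$ as in \eqref{eq:atoms}, put $b_k=\sum_{r\le L}\omega_r\xi^r_k$ for $k\in[d]$. Since $\sum_kb_k\le s$, the smallest $b_k$ is at most $\alpha/2$. Let $k(x)$ be the first minimizer in cyclic order, starting from the third component of the largest observation. Define
\[
A_x=\conv\{\xi^r:r\le L,\ \xi^r_{k(x)}=0\}.
\]
The choice of $L$ gives $\sum_{r\le L}\omega_r\ge1-\alpha/4$. By \eqref{eq:atoms}, $\Pi^*_x(A_x)\ge(1-\alpha/4)(1-3\alpha/4)\ge1-\alpha$ for every $x$.

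The first components of the observations are distinct with probability at least $1-1/s$. Condition on this event. The remaining components of the ordered observations are then i.i.d.\ uniform. By invariance under cyclic shifts of $[d]$, the index $k(X)$ is uniform on $[d]$.

Fix $\theta$, and let $z$ be the fraction of its coordinates that equal zero. If $\theta\in A_X$, two things must happen. First, $\theta_{k(X)}=0$, which has probability $z$. Second, because $\theta$ is a convex combination of nonnegative vectors, one of $\xi^1,\dots,\xi^L$ must vanish wherever $\theta$ does. This has probability at most $L(1-z)^s\le Le^{-sz}$. Use the first bound if $z\le\log(Ls)/s$ and the second otherwise. The conditional coverage is then at most $\{1+\log(Ls)\}/s$. Adding $1/s$ for the excluded event completes the proof.
\end{proof}

\end{document}
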